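# On confidence bands that adapt to the error distribution in multivariate nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy with which a smooth regression function can be estimated depends on the error distribution, and it may exceed the Gaussian rate by a power of the sample size. It is shown that this accuracy can also be certified from the data. In a multivariate fixed design model with independent, identically distributed errors, every point estimator is converted into a uniform confidence band for the centred regression function, with finite sample coverage under every error distribution. Simultaneously for all error distributions, the band based on $CN\log N$ observations is, up to a constant, as narrow as the pointwise error of the estimator based on $N$ observations. This error is measured under a smoothing of the error law, which can be omitted for Lipschitz estimators. The logarithm cannot be removed. An explicit band is also given that attains the minimax width for regular, heavy-tailed and one-sided errors at once.

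*Keywords and Phrases:* Adaptation, Confidence bands, Distribution-free inference, Irregular errors, Multivariate regression.

*AMS Subject Classification:* 62G15, 62G08

## 1 Introduction

Uniform confidence bands are the standard means of drawing conclusions about the global shape of a regression surface. A band should contain the surface with the stated probability, and it should be no wider than the data require. Both properties depend on the distribution of the errors, which is hardly ever known.

We consider the model

$$Y_{\mathbf i}=f(\mathbf t_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \mathbf i\in\{1,\dots,n\}^d,\tag{1}$$

with $N=n^d$ deterministic design points, a function $f$ of Hölder smoothness $\beta$, and independent errors with a common unknown law $P$. Most bands for such models descend from Bickel and Rosenblatt (1973) and calibrate a linear smoother by a Gaussian approximation. Eubank and Speckman (1993) did this for $d=1$. Proksch (2016) treated general $d$, using a moment condition and undersmoothing, and Neumeyer et al. (2025) studied histogram estimators. Finite sample statements can be obtained by inverting multiscale tests of the residuals (Dümbgen and Johns (2004), Davies et al. (2009)). These constructions are aimed at regular errors, for which the optimal width is of order $(\log N/N)^{\beta/(2\beta+d)}$.

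Other error laws allow much more. If $P$ has an endpoint at which its distribution function behaves like $y^\gamma$ with $\gamma<2$, the exponent improves to $\beta/(\gamma\beta+d)$. See Hall and Van Keilegom (2009), Selk et al. (2020), and Jirak et al. (2014), whose estimator adapts to $\gamma$. Adaptation to $P$ is a classical theme (Stone (1975)). Baraud et al. (2017) handle regression with families of irregular densities, while Compton and Valiant (2025) and Compton and Schramm (2026) study the limits of adaptation in location and linear models. This work is concerned with point estimation.

An adaptive estimator need not lead to an adaptive confidence set, because one must also be able to tell from the data how accurate it is. For unknown smoothness this is impossible: a band that is valid for rough functions remains wide at smooth ones (Low (1997), Genovese and Wasserman (2008)). The general conversion method of Kuchibhotla et al. (2024) needs no knowledge of the rate, but it requires control of the median bias of the estimator.

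In this paper we show that, in the following sense, the error law presents no such obstruction. Let $T$ be any estimator of a single difference $f(\mathbf x_0)-f(\mathbf x_1)$, based on about $N/\log N$ observations. Theorem 2 produces a uniform band that is valid for all $P$ and whose width, at each $P$, is bounded by a constant times a local version of the maximal error of $T$ at that $P$. No moments, density, symmetry or shape of $P$ are assumed. We are not aware of an earlier result of this kind.

Section 2 contains the assumptions. In Section 3 we build a band from any given family of score functions, and Section 4 states the main result. Lower bounds and limitations are discussed in Section 5, and the proofs follow in Sections 6 and 7. Scores are judged by the variational form of Fisher information (Huber (1964), Hyvärinen (2005)), applied to a smoothed law as in Stone (1975) and Gupta et al. (2022). To extract a score from an arbitrary estimator we use the fact that averaging over subsamples damps the higher terms of the decomposition of Hoeffding (1948). For related effects of such averaging see Friedman and Hall (2007) and Soloff et al. (2024).

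## 2 General setup and assumptions

Let $\Omega=[0,1]^d$, $n\ge2$ and $\beta,L>0$, and let $k$ be the largest integer smaller than $\beta$. The class $\mathcal H=\mathcal H(\beta,L)$ consists of the $k$ times differentiable functions on $\Omega$ with $\|f\|_\infty\le L$ and

$$|D^{\boldsymbol\nu}f(\mathbf x)-D^{\boldsymbol\nu}f(\mathbf y)|\le L\|\mathbf x-\mathbf y\|^{\beta-k}\qquad\text{for all }|\boldsymbol\nu|=k .$$

All derivatives of order at most $k$ are bounded uniformly over $\mathcal H$.

**Assumption 1.** *The errors are independent and have a common law $P$, which may be any probability measure on $\mathbb R$.*

**Assumption 2.** *For some constant $c_0\ge1$, every closed cube in $\Omega$ of side length $c_0/n$ contains a design point.*

Both assumptions are in force unless stated otherwise. The second holds for product designs generated by densities that are bounded away from zero.

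A constant can be moved from $f$ to the errors, so our target is the centred function $f^\circ=f-N^{-1}\sum_{\mathbf i}f(\mathbf t_{\mathbf i})$. A band $[\underline f,\overline f]$ has *width* $\hat w=\sup_\Omega(\overline f-\underline f)$. For a given $\alpha\in(0,1)$ we call it *honest* if

$$\mathbb P_{f,P}\big(\underline f\le f^\circ\le\overline f\ \text{ on }\Omega\big)\ge1-\alpha\qquad\text{for all }f\in\mathcal H\text{ and all }P.\tag{2}$$

Constants $c,C$ may depend on $d,\beta,L,c_0,\alpha$ and on the parameters fixed in the statement at hand. They depend on $P$ only where we say so. A number is *dyadic* if it is an integer power of 2.

**Remark 1.** Suppose the errors are centred with finite variance. Adding the mean of the responses to an honest band and widening it by $N^{-1/2}\log N$ gives an asymptotic band for $f$ itself. Under centring alone, no useful finite sample statement about the level of $f$ is possible (Bahadur and Savage (1956)).

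## 3 Confidence bands from score functions

### 3.1 Notation and auxiliary results

Let $V=\sum_{j\ge1}2^{-j}U_j$, where the $U_j$ are independent and uniform on $[-1,1]$ (cf. Fabius (1966)). Since $V$ has the law of $(U_0+V)/2$, its density satisfies $v(x)=\mathbb P(|V-2x|\le1)$. Hence $v\le1$, and $v$ is smooth, positive on $(-1,1)$ and zero elsewhere. The inequality $v'^2\le2\|v''\|_\infty v$ shows that $I_v=\int v'^2/v$ is finite. With $\varepsilon\sim P$ independent of $V$, let $P_\eta$ denote the law of $\varepsilon+\eta V$.

A *score* is a measurable function $\psi:\mathbb R\to[-1,1]$. For $\ell>0$ put

$$\psi_\ell(y)=\mathbb E\psi(y+\ell V),\qquad M_\ell(s)=\mathbb E\psi(\varepsilon+s+\ell V),\qquad W_\ell(s)=\mathbb E\psi^2(\varepsilon+s+\ell V).$$

The self-similarity of $V$ gives

$$\ell M_\ell'(s)=M_{\ell/2}(s+\tfrac\ell2)-M_{\ell/2}(s-\tfrac\ell2),\qquad \ell W_\ell(s)=\int_{s-\ell/2}^{s+\ell/2}W_{\ell/2}(x)\,dx.\tag{3}$$

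In particular $|M_\ell'|\le2/\ell$, and likewise $|\psi_\ell'|\le2/\ell$. The *information of $\psi$ at scale $\eta$* is

$$\mathcal I_\eta(\psi,P)=\eta M_\eta'(0)-W_\eta(0)=-\int\mathbb E\big[v'(x)\psi(\varepsilon+\eta x)+v(x)\psi^2(\varepsilon+\eta x)\big]dx.\tag{4}$$

It is at most 2. Without the restriction $|\psi|\le1$, its supremum would be $\eta^2/4$ times the Fisher information of $P_\eta$. By (4), any two scores satisfy

$$|\mathcal I_\eta(\tilde\psi(\cdot+z),P)-\mathcal I_\eta(\psi,P)|\le C\big(\|\tilde\psi-\psi\|_\infty+|z|/\eta\big).\tag{5}$$

The first lemma gives a two-sample test that tolerates small unknown offsets, whatever $P$ is.

**Lemma 1.** *For $i=1,\dots,m$ let $X_i=\varepsilon_i+r_i$ and $X_i'=\varepsilon_i'+r_i'$, where the $2m$ errors are independent with law $P$ and the $r_i,r_i'$ are constants in $[-\zeta,\zeta]$. Then every continuous $\chi:\mathbb R\to[-\frac12,\frac12]$ satisfies*

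$$\mathbb E\exp\Big(\min_{|s|\le\zeta}\sum_i(\chi-\chi^2)(X_i+s)+\min_{|s|\le\zeta}\sum_i(-\chi-\chi^2)(X_i'+s)\Big)\le1.$$

For this test to have power, $\mathbb E\chi(\varepsilon+s)$ should increase over a whole interval of shifts, whereas (4) involves only one. The second lemma closes this gap. It may pass to a finer scale, but it then gains a correspondingly large factor in information.

**Lemma 2.** *For each $\Gamma\ge2$ there is $c_1\in(0,\frac12]$ with the following property. If $\mathcal I_\eta(\psi,P)>0$, there are an integer $j\ge0$ and numbers $a\in[\Gamma^j\mathcal I_\eta(\psi,P),2]$, $|\lambda|\le1$ and $|z|\le\eta$ such that, with $\ell=2^{-j}\eta$ and $\chi_0=\lambda\psi_{\ell/2}(\cdot+z)$,*

$$\frac{d}{ds}\mathbb E\chi_0(\varepsilon+s)\ge\frac a{4\ell}\quad\text{and}\quad\mathbb E\chi_0^2(\varepsilon+s)\le\frac a{c_1}\qquad\text{for all }|s|\le c_1\ell .$$

### 3.2 A finite sample theorem and its implications

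Divide $\Omega$ into $n_1^d$ congruent cubic cells, where $n_1=\lfloor n/(3c_0)\rfloor$. The interior of each cell contains at least two design points. Declare one of them a *test point* and another a *training point*. A *block of size $m$* is a cube made of $m^d$ cells, and sums over a block run over its test points. If $n_1=0$ there are no blocks.

For $g\in\mathcal H$ and a block $B$ of size $m$, let $g_B$ be the Taylor polynomial of degree $k$ of $g$ at the centre of $B$, with coefficients rounded to multiples of $n^{-\beta}$. At most $N^C$ polynomials arise in this way. For a suitable constant $C_0$,

$$|g-g_B|\le\zeta_m:=C_0(m/n)^\beta\quad\text{on }B.\tag{6}$$

Let $\Psi$ be a nonempty finite set of scores, which may depend on the responses at the training points. Put $\mathbb G=N^{-3}n^{-\beta}\mathbb Z\cap[-N,N]$ and

$$\Psi^*=\big\{\lambda\psi_\ell(\cdot+z):\ \psi\in\Psi,\ \ell\in[n^{-\beta},1]\text{ dyadic},\ \lambda,z\in\mathbb G,\ |\lambda|\le\tfrac12\big\}.$$

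Define

$$S_B(g,\chi)=\min_{|s|\le\zeta_m}\sum_{\mathbf i\in B}(\chi-\chi^2)\big(Y_{\mathbf i}-g_B(\mathbf t_{\mathbf i})+s\big).$$

Let $\mathcal C$ be the set of all $g\in\mathcal H$ such that

$$S_B(g,\chi)+S_{B'}(g,-\chi)\le\log(N^3|\Psi^*|/\alpha)\tag{7}$$

for every $\chi\in\Psi^*$ and all blocks $B,B'$ of equal size without a common cell. The *band generated by $\Psi$* is given by $\underline f=\inf_{g\in\mathcal C}g^\circ$ and $\overline f=\sup_{g\in\mathcal C}g^\circ$, both being zero if $\mathcal C$ is empty. It always has $\hat w\le4L$.

**Theorem 1.** *Fix $D>0$ and a dyadic $\eta_*\le1$, and suppose that $|\Psi|\le N^D$.*

*(i) The band generated by $\Psi$ is honest.*

*(ii) There is a constant $C_1$ such that the following holds for all $n$, all $f\in\mathcal H$, all $P$ and all dyadic $\delta\le\eta_*$. If*

$$\max_{\psi\in\Psi}\mathcal I_\eta(\psi,P)\ge\frac{C_1\log N}{N\eta^{d/\beta}}\qquad\text{for all dyadic }\eta\in[\delta,\eta_*],\tag{8}$$

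*then $\hat w\le2\delta$ with probability at least $1-1/N$, conditionally on the training responses. For $\beta\le1$, condition (8) is needed only at $\eta=\delta$.*

We say that $P$ has a *singularity of order* $\gamma\in(0,2)$ if, for some $y_0$ and as $y\downarrow0$,

$$P((y_0,y_0+y])=(c_++o(1))y^\gamma,\qquad P([y_0-y,y_0])=(c_-+o(1))y^\gamma,\tag{9}$$

where $c_++c_->0$, and $c_+\ne c_-$ if $\gamma=1$. An atom counts as a singularity of order 0. If $P$ has a density $p$, put $H^2(s)=\int(\sqrt{p(y-s)}-\sqrt{p(y)})^2dy$. Finally, let

$$\rho_n(\gamma)=(\log N/N)^{\beta/(\gamma\beta+d)}.$$

**Corollary 1.** *Let $\Psi$ consist of the functions $\lambda I_{(y_1,y_2]}$ with $\lambda\in\mathbb G\cap[-1,1]$, $y_1\in\mathbb G$ and $y_2\in\mathbb G\cup\{\infty\}$. The resulting band is honest. For large $n$ and every $f\in\mathcal H$, each of the following bounds holds with probability at least $1-1/N$.*

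*(i) For every $P$, $\hat w\le C(P)\rho_n(2)$.*

*(ii) If $P$ has a singularity of order $\gamma\in[0,2)$, then $\hat w\le C(P)\rho_n(\gamma)$.*

*(iii) Given countably many laws with $H^2(s)\asymp|s|^{\gamma(P)}$ as $s\to0$, where $\gamma(P)\in(0,2]$, the set $\Psi$ can be enlarged so that, in addition, $\hat w\le C(P)\rho_n(\gamma(P))$ at each of them.*

The band in (i) and (ii) does not need to know whether there is a singularity, where it lies, or what its order is. It covers all of $\Omega$ and uses no undersmoothing.

## 4 Confidence bands from arbitrary estimators

We now replace the explicit scores by an arbitrary estimator. Fix distinct points $\mathbf x_0,\mathbf x_1\in\Omega$ and write $\Delta(f)=f(\mathbf x_0)-f(\mathbf x_1)$. A *regular design of order $n_0$* has one point in each of the $N_0=n_0^d$ congruent subcubes of $\Omega$. An *estimator of order $n_0$* is any measurable real function $T$ of such a design and the responses observed on it.

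Its maximal error $r(T,P)$ is the infimum of all $r$ such that

$$\mathbb P_{f,P}(|T-\Delta(f)|\le r)\ge3/4$$

for every $f\in\mathcal H(\beta,2L)$ and every regular design of order $n_0$. For $\Lambda\ge1$ define the local version

$$r_\Lambda(T,P)=\sup_{0<\eta\le1}\{r(T,P_\eta)-\Lambda\eta\}.\tag{10}$$

Thus additional independent noise of size at most $\eta$ may increase the error by $\Lambda\eta$ without affecting (10).

If $T$ is $\Lambda$-Lipschitz in the responses for the maximum norm, then $r_\Lambda(T,P)\le r(T,P)$. This applies to local polynomial estimators. It also applies to differences of monotone, translation equivariant statistics, such as local quantiles, extremes and midranges. The theorem itself assumes nothing about $T$.

**Theorem 2.** *For every $\Lambda\ge1$ there is a constant $C_2$, which may also depend on $\mathbf x_0,\mathbf x_1$, with the following property. If $N\ge C_2N_0\log N$, then for every estimator $T$ of order $n_0$ there is an honest band in model (1) such that*

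$$\mathbb P_{f,P}\big(\hat w\le C_2\,r_\Lambda(T,P)\big)\ge1-2/N\qquad\text{for all }f\in\mathcal H\text{ and all }P.\tag{11}$$

The band does not depend on $P$, and its construction uses no knowledge of the laws at which $T$ performs well.

**Corollary 2.** *(i) Let $\rho$ be a function on the set of error laws, with values in $(0,\infty]$, such that $\rho(P_\eta)\le\Lambda(\rho(P)+\eta)$ for all $P$ and $\eta\le1$. Suppose that some estimator of order $n_0$ satisfies $r(T,P)\le\rho(P)$ for all $P$, and that $N\ge C_2N_0\log N$. Then some honest band satisfies $\hat w\le C_2\Lambda\rho(P)$ with probability at least $1-2/N$, for all $f\in\mathcal H$ and all $P$.*

*(ii) For each $j\in\mathbb N$, let $(T^{(j)}_{n_0})_{n_0\ge1}$ be a sequence of estimators and let $\Lambda_j\ge1$. There is a single sequence of honest bands such that (11) holds for every $j$, with a constant depending on $j$, for $T=T^{(j)}_{n_0}$ and $\Lambda=\Lambda_j$. Here $n_0=\lfloor\kappa_jn(\log N)^{-1/d}\rfloor$ for some $\kappa_j>0$, and $n$ is such that $n_0\ge1$.*

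**Remark 2.** Part (i) has an immediate converse: whenever a band covers $f^\circ$, its midline estimates $\Delta(f)$ with error at most $\hat w$. Estimators and honest bands therefore attain the same benchmarks $\rho$ of this type, up to constants and a factor $\log N$ in the sample size. Part (ii) applies, for example, to the countable family of all estimators that can be described by a finite program.

## 5 Lower bounds and limitations

The widths in Corollary 1 cannot be improved by knowing $P$.

**Proposition 1.** *Suppose that $H^2(s)=O(|s|^\gamma)$ for some $\gamma\in(0,2]$. There is $c=c(P)>0$ such that any bands with coverage $1-\alpha$ over $\mathcal H$ under this one law satisfy*

$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal H}\mathbb P_{f,P}\big(\hat w\le c\rho_n(\gamma)\big)\le\alpha .$$

So the interval band of Corollary 1 is rate optimal at once for normal, Laplace and Cauchy errors ($\gamma=2$), for uniform and exponential errors ($\gamma=1$), and for gamma errors of any shape $\gamma<2$. Moreover, local polynomial estimators have $r_\Lambda=O(N_0^{-\beta/(2\beta+d)})$ under normal errors. Hence the factor $\log N$ in Theorem 2 cannot be replaced by one of smaller order.

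It is essential that the errors share one distribution.

**Proposition 2.** *Let $\alpha<1/4$. Suppose that a band has coverage $1-\alpha$ over $\mathcal H$ for all independent centred errors bounded by 2, identically distributed or not. Then, for $f=0$ and errors uniform on $[-1,1]$, its width is at least $cN^{-\beta/(2\beta+d)}$ with probability at least $1/2$.*

For $\beta\le1$, a difference of local maxima has $r_2=O(N_0^{-\beta/(\beta+d)})$ under uniform errors. Theorem 2 therefore fails in this larger model, by a power of $N$.

Some limitations remain. The class $\mathcal H(\beta,L)$ must be specified, as the results of Low (1997) lead one to expect. We do not know whether $r_\Lambda$ can be replaced by $r$ in (11) for estimators that are not Lipschitz. The constants are not optimized, and the band of Theorem 2 is not computationally efficient.

## 6 Proofs

We use the elementary inequalities $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+3x^2$, valid for $|x|\le\frac12$.

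### 6.1 Proofs of auxiliary results

**Proof of Lemma 1**

Put $M(s)=\mathbb E\chi(\varepsilon+s)$. The first minimum is at most the average over $s=r_1',\dots,r_m'$. By independence and Jensen's inequality, its exponential has expectation at most

$$\prod_i\frac1m\sum_j\big(1+M(r_i+r_j')\big)\le\exp\Big(\frac1m\sum_{i,j}M(r_i+r_j')\Big).$$

For the second minimum we average over $s=r_1,\dots,r_m$ and obtain the same bound with $-M$ in place of $M$. The two minima are independent, and the two bounds multiply to 1. □

**Proof of Lemma 2**

For $j\ge0$ and $\ell_j=2^{-j}\eta$ let

$$A_j=\max\big\{\lambda\ell_jM'_{\ell_j}(s)-\lambda^2W_{\ell_j}(s):\ |\lambda|\le1,\ |s|\le\eta-\ell_j\big\}.$$

Since $A_0\ge\mathcal I_\eta(\psi,P)>0$ and $A_j\le2$, some $j$ maximizes $\Gamma^{-j}A_j$. Fix this $j$, put $\ell=\ell_j$, and let $(\lambda,s_0)$ attain $A_j$. Replace $\psi$ by $\lambda\psi$, which does not increase $A_{j+1}$ or $A_{j+2}$. Then $a:=\ell M_\ell'(s_0)$ equals $A_j+W_\ell(s_0)$, so that

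$$\Gamma^j\mathcal I_\eta\le a\le2,\qquad W_\ell(s_0)\le a,\qquad A_{j+1},A_{j+2}\le\Gamma^2a,$$

where $\mathcal I_\eta$ is the information of the original score. Taking the multiplier $\pm1/8$ in $A_{j+1}$ and $A_{j+2}$ gives

$$\ell'|M'_{\ell'}(x)|\le8\Gamma^2a+\tfrac18W_{\ell'}(x)\qquad\text{for }\ell'\in\{\tfrac\ell2,\tfrac\ell4\},\ |x-s_0|\le\ell-\ell'.\tag{12}$$

Let $J=[s_0-\ell/2,s_0+\ell/2]$. By (3), $\int_JM'_{\ell/2}=a$ and $\int_JW_{\ell/2}\le\ell a$. Let $E$ be the union of the two end pieces of $J$ of length $\kappa\ell$, where $\kappa=1/(128\Gamma^2)$. By (12),

$$\int_E|M'_{\ell/2}|\le32\kappa\Gamma^2a+a/4=a/2 .$$

Hence $M'_{\ell/2}(z)\ge a/(2\ell)$ for some $z\in J\setminus E$.

Now let $|x-z|\le\kappa\ell/2$. The variables $x+\ell V/2$ and $x\pm\ell/4+\ell V/4$ have densities at most $4/\ell$. They take values within $(1-\kappa/2)\ell$ of $s_0$, and there the density of $s_0+\ell V$ is at least $c/\ell$. Therefore

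$$W_{\ell/2}(x)\le Ca,\qquad W_{\ell/4}(x\pm\ell/4)\le Ca,$$

with $C$ depending only on $\Gamma$. By (3) and (12),

$$|M''_{\ell/2}(x)|=\frac2\ell\big|M'_{\ell/4}(x+\tfrac\ell4)-M'_{\ell/4}(x-\tfrac\ell4)\big|\le\frac{Ca}{\ell^2}.$$

So $M'_{\ell/2}(z+s)\ge a/(4\ell)$ for $|s|\le c_1\ell$ if $c_1$ is small. The lemma follows because $\mathbb E\chi_0(\varepsilon+s)=M_{\ell/2}(z+s)$ and, by Jensen's inequality, $\mathbb E\chi_0^2(\varepsilon+s)\le W_{\ell/2}(z+s)$. □

### 6.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1**

Condition on the training responses, so that $\Psi$ is fixed. By (6), Lemma 1 and Markov's inequality, $g=f$ violates a given inequality (7) with probability at most $\alpha/(N^3|\Psi^*|)$. There are at most $N^3$ pairs of blocks, which proves (i).

For (ii), note that (8) forces $N/\log N\ge C_1/2$, so we may assume that $N$ is large. No constant below depends on $C_1$.

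*Step 1: a uniform lower bound.* Define $\Psi^{**}$ like $\Psi^*$, but with arbitrary real $|\lambda|\le\frac12$ and $|z|\le N$. With probability at least $1-1/N$,

$$\sum_{\mathbf i\in B}(\chi-\chi^2)(Y_{\mathbf i}-g_B(\mathbf t_{\mathbf i}))\ge\sum_{\mathbf i\in B}\mathbb E(\chi-3\chi^2)(Y_{\mathbf i}-g_B(\mathbf t_{\mathbf i}))-C\log N\tag{13}$$

for all blocks $B$, all $g\in\mathcal H$ and all $\chi\in\Psi^{**}$. Indeed, for fixed $B$, $g_B$ and $\chi$, the second elementary inequality and Markov's inequality show that (13) fails with probability at most $N^{-C}$. There are polynomially many triples $(B,g_B,\chi)$ with $\chi\in\Psi^*$, and each element of $\Psi^{**}$ is uniformly within $CN^{-3}$ of an element of $\Psi^*$.

We work on this event. Let $g\in\mathcal H$ and $u=f-g$, and suppose that $\omega:=\max u-\min u>\delta$. We shall show that $g\notin\mathcal C$. This implies $\|g^\circ-f^\circ\|_\infty\le\delta$ for all $g\in\mathcal C$, and hence $\hat w\le2\delta$.

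*Step 2: the scale.* If $\beta\le1$, put $\eta=\delta$. Otherwise let $\eta$ be the largest dyadic number not exceeding $\min(\omega,\eta_*)$, so that $\eta\ge\delta$ and $\omega\le C\eta$. With $\beta'=\min(\beta,1)$ we have

$$|u(\mathbf x)-u(\mathbf y)|\le C\eta\big(\|\mathbf x-\mathbf y\|/\eta^{1/\beta}\big)^{\beta'}.\tag{14}$$

For $\beta\le1$ this is the Hölder condition. For $\beta>1$, take a cube in $\Omega$ of side $\eta^{1/\beta}$ containing $\mathbf x$. On this cube the Taylor polynomial of $u$ at $\mathbf x$ is within $C\eta$ of $u$, so it oscillates by at most $C\eta$. Equivalence of norms on polynomials gives $\|\nabla u(\mathbf x)\|\le C\eta^{1-1/\beta}$, which is (14).

*Step 3: the blocks.* Apply Lemma 2 with $\Gamma=2^{d/\beta'}$ to a score attaining the maximum in (8). Put $\tilde m=c_2n\eta^{1/\beta}2^{-j/\beta'}$ for a small constant $c_2$. Then

$$\tilde m^da\ge c_2^dC_1\log N.\tag{15}$$

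As $a\le2$, we have $\tilde m\ge1$ if $C_1$ is large. Let $m=\lfloor\tilde m\rfloor\ge\tilde m/2$ and $\sigma=c_1\ell<\omega$. Note that $(\tilde m/n)^\beta\le c_2^\beta\ell$. Together with (14), this shows that for small $c_2$ we have $m\le n_1$, $\ell/2\ge n^{-\beta}$ and $\zeta_m\le\sigma/16$, and that $u$ oscillates by at most $\sigma/16$ on every block of size $m$.

By continuity there is $u_0\in[-2L,2L]$ such that $u$ takes both values $u_0+\sigma/2$ and $u_0-\sigma/2$. Let $B$ and $B'$ be blocks of size $m$ containing points at which these respective values are taken. They have no common cell.

*Step 4: rejection.* For $|s|\le\zeta_m$, (6) gives

$$Y_{\mathbf i}-g_B(\mathbf t_{\mathbf i})+s-u_0=\varepsilon_{\mathbf i}+s_{\mathbf i}\quad\text{with }s_{\mathbf i}\in[\sigma/4,\sigma]\qquad(\mathbf i\in B).$$

On $B'$ the corresponding shifts lie in $[-\sigma,-\sigma/4]$. Let $\lambda_1=c_1^2/96$, $\chi=\lambda_1\chi_0(\cdot-u_0)$ and $\mu=\mathbb E\chi_0(\varepsilon)$. Apply (13) to $\chi(\cdot+s)$ on $B$. By Lemma 2, each expectation there is at least

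$$\lambda_1\mu+\frac{\lambda_1c_1a}{16}-\frac{3\lambda_1^2a}{c_1}=\lambda_1\mu+\frac{\lambda_1c_1a}{32}.$$

For $-\chi(\cdot+s)$ on $B'$ the same holds with $-\mu$ in place of $\mu$. Consequently

$$S_B(g,\chi)+S_{B'}(g,-\chi)\ge\lambda_1c_1m^da/16-C\log N.$$

Rounding $\chi$ to an element of $\Psi^*$ changes the left side by at most $C$. The right side of (7) is at most $C\log N$. By (15), inequality (7) is violated once $C_1$ is large enough. □

**Proof of Corollary 1**

In this proof constants may depend on $P$. By Theorem 1 it suffices to find, for all small $\eta\ge n^{-\beta}$, a score in $\Psi$ with $\mathcal I_\eta\ge c\eta^\gamma-CN^{-3}$, where $\gamma=2$ in (i). If $q_\eta$ is the density of $P_\eta$, then

$$\mathcal I_\eta(\lambda I_{(y_1,y_2]},P)=\lambda\eta\big(q_\eta(y_1)-q_\eta(y_2)\big)-\lambda^2P_\eta((y_1,y_2]),\tag{16}$$

with $q_\eta(\infty)=0$. Rounding bounded parameters to $\mathbb G$ changes (16) by at most $CN^{-3}$, so we may treat them as real.

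(i) Choose $R\ge1$ with $P_\eta([-R,R])\ge\frac12$ for all $\eta\le1$. Then $q_\eta(y_1)\ge1/(4R)$ for some $|y_1|\le R$. With $y_2=\infty$ and $\lambda=\eta/(8R)$, the value of (16) is at least $\eta^2/(64R^2)$.

(ii) The measures $\eta^{-\gamma}P(y_0+\eta\,\cdot)$ converge vaguely to a nonzero measure $\mathfrak m$. It is a point mass if $\gamma=0$, and otherwise it has density $\gamma c_\pm|y|^{\gamma-1}$ on the two half-lines. Thus $\eta^{1-\gamma}q_\eta(y_0+\eta z)\to(v*\mathfrak m)(z)$. The behaviour of this limit at $\pm\infty$ shows that it is not constant. Choose $z_1<z_2$ at which it takes different values, and put $y_i=y_0+\eta z_i$. Since $P_\eta((y_1,y_2])=O(\eta^\gamma)$, a small constant $\lambda$ of the right sign makes (16) at least $c\eta^\gamma$.

(iii) Let $s_0=A\eta$ for a large constant $A$, let $\tilde p=p(\cdot-s_0)$, and put $\psi=(\tilde p-p)/(\tilde p+p)$, with $0/0=0$. Write $M(s)=\mathbb E\psi(\varepsilon+s)$ and $W(s)=\mathbb E\psi^2(\varepsilon+s)$. Then

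$$\tau:=M(s_0)-M(0)=W(s_0)+W(0)\in[H^2(s_0),2H^2(s_0)].$$

Expanding the square roots of the densities and using the Cauchy–Schwarz inequality, we get

$$|M(s+x)-M(s)|\le H^2(x)+2H(x)\sqrt{W(s)},\qquad W(s+x)\le2W(s)+2H^2(x).$$

For large $A$, the first bound yields $M_\eta(s_0)-M_\eta(0)\ge\tau/2$. So some $z\in[0,s_0]$ has $\eta M_\eta'(z)\ge\tau/(2A)$, and the second bound gives $W_\eta(z)\le C\tau$. A small constant multiple of $\psi(\cdot+z)$ therefore has information at least $c\eta^\gamma$. Add these scores to $\Psi$ for the first $n$ laws of the family and all dyadic $\eta\in[n^{-\beta},1]$ for which they have been defined. □

## 7 Proofs of Theorem 2, Corollary 2 and the lower bounds

### 7.1 The scores associated with an estimator

Put $A=2\Lambda+6$ and $\lambda=1/(8A^2)$. Fix an integer $K\ge4$ with

$$\frac{2+A\sqrt{I_v}}{2\sqrt K}\le\frac18.\tag{17}$$

If $C_2$ is large, each of the $N_0$ subcubes contains at least $K\lceil3\log N\rceil$ training points in its interior. We form $\lceil3\log N\rceil$ disjoint subsamples, each with $K$ points in every subcube. Consider one of them. Denote its points by $\mathbf x_{ij}$ and its responses by $X_{ij}$, where $i\le N_0$ labels the subcube and $j\le K$.

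Let $b_0:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $b_0(0)=1$. For $\eta>0$ put

$$b(\mathbf x)=A\,b_0\big((\mathbf x-\mathbf x_0)/(C\eta^{1/\beta})\big),\qquad b_{ij}=b(\mathbf x_{ij}).$$

Choose $C$, and then a dyadic $\eta_*\le1$, such that $\eta b\in\mathcal H$ and $b(\mathbf x_1)=0$ for all $\eta\le\eta_*$.

For dyadic $\eta\in[n_0^{-\beta},\eta_*]$ and $\theta\in[0,1]$, define random probability measures $\hat Q_i$ on $\{1,\dots,K\}\times\mathbb R$ by

$$\hat Q_iw=\frac1K\sum_{j=1}^K\int w(j,X_{ij}+\eta y)\,v(y-\theta b_{ij})\,dy .$$

Thus $\hat Q_i$ selects one observation in subcube $i$ and adds $\eta V+\theta\eta b$ to it. For $\tau\in\mathbb G$ let

$$\Phi\big((j_i,y_i)_{i\le N_0}\big)=I\big\{T\big((\mathbf x_{ij_i},y_i)_{i\le N_0}\big)>\tau\big\}.$$

Let $\varphi_i(j,y)\in[0,1]$ be the integral of $\Phi$ over all coordinates $i'\ne i$ with respect to the measures $\hat Q_{i'}$. Let $\Psi$ consist of the zero function and all scores

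$$y\mapsto\lambda b_{ij}\big(\varphi_i(j,y+z)-\mu\big),\tag{18}$$

as the subsample and $\eta,i,j$ vary, with $\tau,z\in\mathbb G$ and $\theta,\mu\in\mathbb G\cap[0,1]$. These functions are determined by $T$ and the training responses, and $|\Psi|\le N^D$ with $D=D(d,\beta)$. The band of Theorem 2 is the band generated by $\Psi$.

For the analysis let $Q_i=\mathbb E\hat Q_i$ and $\xi_i=\hat Q_i-Q_i$, and let a dot denote the derivative in $\theta$. Define

$$G(\theta)=\int\Phi\,d\bigotimes_i\hat Q_i,\qquad\Sigma(\theta)=\sum_iQ_i(\varphi_i-Q_i\varphi_i)^2,\qquad R(\theta)=\sum_i\dot\xi_i\varphi_i .$$

**Lemma 3.** *For all $f,P,\eta,\tau$ and $\theta$,*

$$\operatorname{Var}G(\theta)\le\frac1{4K},\qquad\mathbb E\Sigma(\theta)\le\frac14,\qquad\mathbb ER(\theta)=0,\qquad\mathbb ER(\theta)^2\le\frac{A^2I_v}{4K}.$$

*Proof.* The pairs $(\xi_i,\dot\xi_i)$ are independent and centred. For a bounded deterministic $w$, both $\xi_iw$ and $\dot\xi_iw$ are averages of $K$ independent centred variables. The Cauchy–Schwarz inequality in $y$ gives

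$$\mathbb E(\xi_iw)^2\le K^{-1}Q_iw^2,\qquad\mathbb E(\dot\xi_iw)^2\le A^2I_vK^{-1}Q_iw^2.\tag{19}$$

By independence, these bounds can be applied successively in different coordinates.

Let $\Phi=\sum_S\Phi_S$ be the Hoeffding decomposition with respect to $\bigotimes_iQ_i$. It is defined pointwise by $\Phi_S=\prod_{i\in S}(\mathrm{id}-Q_i)\prod_{i\notin S}Q_i\,\Phi$, where $Q_i$ integrates out coordinate $i$. Since $0\le\Phi\le1$, the norms in $L^2(\bigotimes_iQ_i)$ satisfy $\sum_{S\ne\emptyset}\|\Phi_S\|^2\le\frac14$.

Write $\xi_S=\bigotimes_{i\in S}\xi_i$. The function $\Phi_S$ depends only on the coordinates in $S$, and $Q_i\Phi_S=0$ for $i\in S$. Also, $\dot\xi_i$ annihilates constants. Hence

$$G=\sum_S\xi_S\Phi_S,\qquad\varphi_i-Q_i\varphi_i=\sum_{S\ni i}\xi_{S\setminus\{i\}}\Phi_S,\qquad R=\sum_S\sum_{i\in S}(\dot\xi_i\otimes\xi_{S\setminus\{i\}})\Phi_S .$$

In particular $\mathbb ER=0$. In each expansion the terms belonging to different sets are orthogonal, because an index in their symmetric difference contributes exactly one centred factor. By (19),

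$$\operatorname{Var}G\le\sum_{S\ne\emptyset}\frac{\|\Phi_S\|^2}{K^{|S|}},\qquad\mathbb E\Sigma\le\sum_S\frac{|S|\,\|\Phi_S\|^2}{K^{|S|-1}},\qquad\mathbb ER^2\le A^2I_v\sum_S\frac{|S|^2\|\Phi_S\|^2}{K^{|S|}}.$$

The claims follow since $s^2K^{1-s}\le1$ for all integers $s\ge1$. □

**Lemma 4.** *Let $\eta\in[n_0^{-\beta},\eta_*]$ be dyadic, and suppose that $r(T,P_\eta)<(\Lambda+1)\eta$. With probability at least $\frac12$, the scores (18) from a given subsample include one with*

$$\mathcal I_\eta(\psi,P)\ge\frac{c}{N_0\eta^{d/\beta}}.$$

*Proof.* Choose $\tau\in\mathbb G$ within $\eta$ of $\Delta(f)+A\eta/2$. Under $\bigotimes_iQ_i$, and conditionally on the indices $j_i$, the input of $T$ is a regression sample on a regular design. Its regression function is $f+\theta\eta b\in\mathcal H(\beta,2L)$, and its errors are independent with law $P_\eta$. Since $\Delta(f+\eta b)=\Delta(f)+A\eta$ and $A/2-1>\Lambda+1$, we obtain $\mathbb EG(0)\le\frac14$ and $\mathbb EG(1)\ge\frac34$.

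By the product rule, $\dot G=\sum_i\dot Q_i\varphi_i+R$. Therefore

$$Z:=\int_0^1\sum_i\dot Q_i\varphi_i\,d\theta=G(1)-G(0)-\int_0^1R\,d\theta .$$

By Lemma 3 and (17), $Z$ has mean at least $\frac12$ and standard deviation at most $\frac18$. The inequalities of Chebyshev and Markov show that, with probability at least $\frac12$,

$$Z\ge\tfrac14\quad\text{and}\quad\int_0^1\Sigma\,d\theta\le1.\tag{20}$$

Let $\psi^{ij\theta}$ be the function (18) with the real parameters $\theta$, $z=f(\mathbf x_{ij})+\theta\eta b_{ij}$ and $\mu=Q_i\varphi_i$. We have

$$Q_iw=\frac1K\sum_j\mathbb E\,w\big(j,\varepsilon+\eta V+f(\mathbf x_{ij})+\theta\eta b_{ij}\big).$$

Differentiating in $\theta$ with $w$ held fixed and comparing with (4), we find

$$\frac1K\sum_j\mathcal I_\eta(\psi^{ij\theta},P)\ge\lambda\dot Q_i\varphi_i-\lambda^2A^2Q_i(\varphi_i-Q_i\varphi_i)^2 .$$

On the event (20) it follows that

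$$\int_0^1\sum_i\frac1K\sum_j\mathcal I_\eta(\psi^{ij\theta},P)\,d\theta\ge\frac\lambda4-\lambda^2A^2=\frac\lambda8 .$$

Only subcubes that meet the support of $b$ contribute to this sum. Since $\eta\ge n_0^{-\beta}$, there are at most $CN_0\eta^{d/\beta}$ of them. So some $\psi^{ij\theta}$ has information at least $c/(N_0\eta^{d/\beta})$.

It remains to round $\theta$, $z$ and $\mu$ to $\mathbb G$. Each $\hat Q_i$ is $C$-Lipschitz in $\theta$ for the total variation norm, so $\varphi_i$ is $CN_0$-Lipschitz in $\theta$ for the supremum norm. By (5), rounding costs at most $CN^{-2}$ in information, which is less than half of the bound just obtained. □

### 7.2 Completion of the proofs

**Proof of Theorem 2**

The band is honest by Theorem 1 (i).

Some regular design has no point at distance less than $1/(2n_0)$ from $\mathbf x_0$. A bump of height $cn_0^{-\beta}$ at $\mathbf x_0$ is invisible on that design. Hence $r(T,\cdot)\ge cn_0^{-\beta}$ for every law, and letting $\eta\to0$ in (10) gives $r_\Lambda(T,P)\ge cn_0^{-\beta}$.

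We may assume that $r_\Lambda(T,P)$ is finite. Let $\delta$ be the smallest dyadic number exceeding $r_\Lambda(T,P)+n_0^{-\beta}$, so that $\delta\le Cr_\Lambda(T,P)$. If $\delta>\eta_*$, then (11) follows from $\hat w\le4L$.

Otherwise, (10) shows that Lemma 4 applies at every dyadic $\eta\in[\delta,\eta_*]$. The subsamples are independent, so all of them fail at a given scale with probability at most $2^{-3\log N}\le N^{-2}$. There are at most $N$ scales. Thus, with probability at least $1-1/N$,

$$\max_{\psi\in\Psi}\mathcal I_\eta(\psi,P)\ge\frac c{N_0\eta^{d/\beta}}\ge\frac{cC_2\log N}{N\eta^{d/\beta}}\qquad\text{for all dyadic }\eta\in[\delta,\eta_*].$$

For large $C_2$ this is (8), and Theorem 1 (ii) yields (11). □

**Proof of Corollary 2**

In (i), $r(T,P_\eta)\le\Lambda\rho(P)+\Lambda\eta$, so $r_\Lambda(T,P)\le\Lambda\rho(P)$. For (ii), apply Theorem 2 to the $j$th sequence with $\alpha2^{-j}$ in place of $\alpha$, and intersect the resulting bands. If the intersection is empty at some point, use the zero band. □

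**Proof of Proposition 1**

Let $h\sim c_3(\log N/N)^{1/(\gamma\beta+d)}$ with $1/h$ an integer, and divide $\Omega$ into cubes of side $h$. At least half of them contain at most $2Nh^d$ design points in their interior. In each of these cubes, independently and with probability $\frac12$, place a smooth bump of height $w=ch^\beta$. For small $c$ the resulting $f$ lies in $\mathcal H$, and it vanishes at the origin. A band that covers $f^\circ$ and has width less than $w/2$ determines which bumps are present.

The Bayes error for one bump is at least a quarter of the squared Hellinger affinity (Tsybakov (2009), Chapter 2). It is therefore at least

$$\tfrac14(1-Cw^\gamma)^{4Nh^d}\ge\tfrac14h^{d/2}$$

for small $c_3$ and large $n$. The testing problems for different cubes are independent, so all are solved correctly with probability at most $(1-h^{d/2}/4)^{h^{-d}/2}\to0$. Averaged over $f$, the probability of $\hat w<w/2$ is thus at most $\alpha+o(1)$. □

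**Proof of Proposition 2**

Let $1/h=\lceil N^{1/(2\beta+d)}\rceil$. Some cube of side $h$ contains at most $Nh^d$ design points in its interior. Let $g\in\mathcal H$ be a bump of height $ch^\beta$ in this cube. Let the $Y_{\mathbf i}$ be independent with densities $\frac12(1+3g(\mathbf t_{\mathbf i})y)$ on $[-1,1]$. This is an admissible model with regression function $g$.

Its $\chi^2$-divergence from the model with $f=0$ and uniform errors is

$$\prod_{\mathbf i}\big(1+3g(\mathbf t_{\mathbf i})^2\big)-1\le e^{3c^2}-1 .$$

For small $c$ the total variation distance is therefore at most $\frac12-2\alpha$. Under uniform errors and $f=0$, the band then contains both $0$ and $g^\circ$ with probability at least $\frac12$, and on this event $\hat w\ge ch^\beta/2$. □
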